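# How Informative Can Stable Algorithmic Advice Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ε-greedy Q-learner advises a Bayesian receiver in the uniform-quadratic cheap talk game with $K$ states and $K$ messages. If its policy converges, the limit is a pure equilibrium of a noisy game. We study how informative such a limit can be when the exploration rate is fixed and $K\to\infty$. With aligned preferences, the action that the sender intends to induce carries at most one third of the entropy of the state, and this share is attained. A small bias raises the ceiling. Among equilibria in which different messages in use induce different actions, the largest share over all biases is three eighths, attained at bias $(K\log K)^{-1/2}$. In the same class, the share is at most one quarter once the bias exceeds a large constant times $K^{-1/2}$, and it vanishes at any fixed positive bias.

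**Keywords:** Algorithmic advice, noisy cheap talk, exploration, entropy.
**JEL codes:** C72, D82, D83.

## 1 Introduction

Consider an advisory algorithm that has settled on a language but still sends an occasional experimental message. Its user knows this and discounts every recommendation. The designer can give the algorithm finer information and a correspondingly larger vocabulary. How much of that information can reach the user?

Calvano, Possnig and Tolvanen (2024), henceforth CPT, introduce a model of this situation. They prove that a convergent learner ends at an equilibrium of a noisy cheap talk game, and that full revelation fails on a fine enough grid. They measure communication by the share of the state's entropy that messages remove, and find high shares in simulations with $K=15$ states. Their benchmark is the most informative equilibrium with connected pools. They obtain it by computer search when preferences are aligned, and report that the search was impractical under bias.

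We solve the benchmark problem for fine grids. With aligned preferences, and however small the fixed exploration rate $\varepsilon$ is, no pure equilibrium induces more than order $K^{1/3}$ actions. CPT's benchmark converges to $(1-\varepsilon)/3$, although the noisy channel could carry a share $1-\varepsilon$. Two thirds of the channel's capacity are thus lost to incentives.

One might expect a conflict of interest to lower this ceiling. At first it does the opposite. For every bias $b\le (K\log K)^{-1/2}$, the maximal entropy of the intended action over pure equilibria is
$$\max\left\{\tfrac13\log K,\ \tfrac12\log K+\tfrac14\log b\right\}+O(1).$$
The gain then disappears abruptly. Among pure equilibria without synonyms, meaning that no two messages in use induce the same action, the maximum over all biases is
$$\tfrac38\log K-\tfrac18\log\log K+O(1).$$
Once $b$ exceeds a large multiple of $K^{-1/2}$, these equilibria have entropy at most $\frac12\log(1/b)+O(1)$, the order familiar from Crawford and Sobel (1982).

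The closest theoretical work is Blume, Board and Kawamura (2007), who study noisy talk with a continuum of states and messages. The idea that noise can offset the bias of low types is theirs, and they construct equilibria with uncountably many actions. Here a pool must contain a whole number of states, and this constraint determines where the offset breaks down. Calvano, Possnig and Tolvanen (2026) study a softmax learner with reward shocks, fixing the grid and taking exploration small. They prove a welfare guarantee under alignment and instability under bias. We take the limits in the other order and bound what equilibria can achieve.

Without bias, our equilibrium conditions are the optimality conditions for quantization over a noisy channel, where it is known that codewords may go unused (Farvardin and Vaishampayan, 1987; see also Dumitrescu, 2016). That literature minimizes distortion and has no conflict of interest.

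## 2 The Model

The state $x$ is uniform on $K\ge3$ equally spaced points of $[0,1]$, including both endpoints. When the receiver takes action $y$, the receiver gets $-(y-x)^2$ and the sender gets $-(y-x-b)^2$, where $0\le b\le1$. A policy $m^*$ assigns one of $K$ messages to each state. With probability $\varepsilon\in(0,1)$, the assigned message is replaced by a uniformly drawn one. The receiver best responds to the policy. This is CPT's game $\Gamma^\varepsilon_K(b)$, and *equilibrium* always means a pure Nash equilibrium of it.

We fix $\varepsilon$ throughout. Constants in $O(\cdot)$ depend only on $\varepsilon$, and logarithms are natural.

### 2.1 Limits of Learning

CPT's sender stores a value $Q(x,m)$ for every state and message, and its policy picks the highest value in each state. After each round, it moves the entry it used a fraction $\alpha\in(0,1)$ of the way toward the realized payoff. By their Proposition 1, if the policy converges, then its limit is almost surely an equilibrium.

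Conversely, take any equilibrium $m^*$, and let $v(x)$ be the payoff from sending $m^*(x)$ in state $x$. The inequalities $Q(x,m^*(x))>v(x)>Q(x,m)$ for $m\ne m^*(x)$ are preserved by every update. Each equilibrium is therefore the limit from an open set of initial tables, and bounding the possible limits is the same as bounding equilibria. We make no claim about which equilibrium a particular initialization selects.

### 2.2 Measuring Information

We use grid units, rescaling actions in the same way as states:
$$z=(K-1)\left(x-\tfrac12\right),\quad B=(K-1)b,\quad \bar B=\max\{B,K^{1/3}\},\quad L=\frac K2,\quad c=\frac{\varepsilon}{1-\varepsilon}.$$
The *pool* of a message is the set of states assigned to it. By Bayes' rule, a pool of $n$ states with mean $\bar z$ induces the action
$$y=\frac{n\bar z}{n+c}.\tag{1}$$
An unused message induces $0$. A policy is an equilibrium exactly when each state $z$ induces an available action nearest to $z+B$.

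CPT use two measures. The measure $I$ is the mutual information between the state and the received message, divided by $\log K$. The measure $I^*$ is the entropy of $m^*(z)$, divided by $\log K$. Revealing whether the sender explored changes mutual information by at most $\log2$, so
$$I=(1-\varepsilon)I^*+O(1/\log K).\tag{2}$$

These measures can count distinctions that the receiver ignores. Giving each pair $\{z,-z\}$ its own message is an equilibrium with $I^*\to1$ in which the action is always $0$. We therefore work with
$$H=\text{the entropy of the intended action } y(m^*(z)).$$
Two used messages are *synonyms* if they induce the same action. Without synonyms, $H=I^*\log K$.

Following CPT, an equilibrium is *connected-pool* (CP) if every pool is an interval of states. In this class synonyms matter little.

**Lemma 1.** *In a CP-equilibrium, at most $K^{o(1)}$ used messages induce any one action, so $I^*=H/\log K+o(1)$. If $\varepsilon$ is irrational, a CP-equilibrium has no synonyms.*

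Proofs are collected in the appendix.

## 3 Results

Fix an equilibrium with intended actions $y_1<\dots<y_N$. Call the set of states inducing $y_i$ *cell* $i$. Since each state picks a nearest action, cells are intervals and are ordered like their actions.

Identify cell $i$ with $[t_{i-1},t_i]$, where $t_0=-L$, $t_N=L$, and the other boundaries lie halfway between states. Suppose it has $n_i=t_i-t_{i-1}$ states, has mean $\bar z_i$, and uses $k_i$ messages. Summing (1) over those messages gives $(n_i+k_ic)y_i=n_i\bar z_i$.

Define $p_i=y_i-B-t_{i-1}$ and $q_i=t_i+B-y_i$. Then
$$p_i+q_i=n_i,\qquad a_i:=q_i-p_i=2B+\frac{2ck_iy_i}{n_i}.\tag{3}$$
For $i<N$, the incentive constraints of the states $t_i\pm\frac12$ and the ordering of actions give
$$|p_{i+1}-q_i|\le1,\qquad p_{i+1}+q_i=y_{i+1}-y_i>0.\tag{4}$$
In particular, $p_{i+1}>-\frac12$ and $q_i>-\frac12$.

### 3.1 No Bias: One Third

Exploration pulls each action toward the prior mean. To keep its boundary types from deviating, a cell must then tend to be wider than its inner neighbor. These increments accumulate, as the next lemma shows for every bias.

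**Lemma 2.** *Let $T>0$ and $\sigma\in\{+1,-1\}$. If $m$ cells of an equilibrium are contained in $\sigma[T,2T]$, then*
$$\frac{2\varepsilon}{3}m^3+(2\sigma B-1)\frac{m(m+1)}2\le T.$$

Let $\bar I_K(\varepsilon)$ be CPT's benchmark, the largest $I$ among CP-equilibria at $b=0$.

**Theorem 1.** *Let $b=0$. Every equilibrium induces $O(K^{1/3})$ actions, and some equilibrium without synonyms has $H=\frac13\log K+O(1)$. Moreover, for every $\varepsilon\in(0,1)$,*
$$\lim_{K\to\infty}\bar I_K(\varepsilon)=\frac{1-\varepsilon}{3}.$$

### 3.2 Positive Bias: Three Eighths

Above the prior mean, bias and exploration both widen cells. Below it, they work against each other. By (3), they cancel in a one-message cell with action $y<0$ and $c|y|/B$ states.

This suggests about $B$ cells in the lower half and about $\sqrt{K/B}$ in the upper half. Entropy averages the logarithms of these numbers, so the gain below outweighs the loss above. Set
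$$F(K,b)=\max\left\{\tfrac13\log K,\ \tfrac12\log K+\tfrac14\log b\right\}=\tfrac14\log(K\bar B)+O(1).$$

**Theorem 2.** *(i) For every $b\in[0,1]$, every equilibrium has $H\le F(K,b)+O(1)$.*

*(ii) For every $b\in[0,(K\log K)^{-1/2}]$, some equilibrium without synonyms has $H\ge F(K,b)-O(1)$.*

The cancellation requires fine tuning. Adding one state to a cell of size $c|y|/B$ changes the pull on its action by about $B^2/(c|y|)$, whereas (4) tolerates errors of about one grid step. When $B^2$ is much larger than $|y|$, no integer size is accurate enough. Alternating between different sizes does not help, because the required oscillation grows exponentially.

**Lemma 3.** *There is $\theta=\theta(\varepsilon)>0$ with the following property. Let $B\ge K^{1/3}$ and $R=\min\{L,\theta B^2\}$. In an equilibrium without synonyms, all but $O(K^{4/5})$ of the states in $[-R,L]$ belong to $O(\sqrt{K/B})$ cells.*

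**Theorem 3.** *Consider equilibria without synonyms. When $\varepsilon$ is irrational, these are all the CP-equilibria.*

*(i) The maximum of $H$ over these equilibria and over $b\in[0,1]$ is*
$$\tfrac38\log K-\tfrac18\log\log K+O(1).$$
*It is attained, up to $O(1)$, at $b=(K\log K)^{-1/2}$.*

*(ii) There is $C_0=C_0(\varepsilon)$ such that $H\le\frac12\log(1/b)+O(1)$ whenever $C_0K^{-1/2}\le b\le1$.*

For $b=K^{-\lambda}$, the largest $I^*$ among equilibria without synonyms therefore behaves as follows.

| Bias exponent | Largest $I^*$ as $K\to\infty$ |
|---|---|
| $\lambda\ge 2/3$ | $1/3$ |
| $1/2<\lambda<2/3$ | $1/2-\lambda/4$ |
| $0\le\lambda<1/2$ | at most $\lambda/2$ |

Theorem 3 also shows what is at stake in the non-convergence that CPT observe. Their biased learner cycles through policies that largely reveal the states below a cutoff $\bar x\in(0,1)$ and pool the rest. A policy of exactly that form has $I^*\to\bar x$. At any fixed positive bias, limits without synonyms have $I^*\to0$.

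### 3.3 Welfare

Higher entropy need not mean higher payoffs. In the equilibria built for Theorem 2(ii), pools have $O(K^{3/4})$ states, each action lies within its pool, and only $o(K)$ messages are used. In the original units, the receiver's loss therefore tends to $\varepsilon/12$ for all of them. This is also the limiting loss of a receiver who learns the state whenever the sender does not explore. A language can thus use a third of the channel's capacity and still be nearly efficient.

## 4 Conclusions

At a fixed exploration rate, the high entropy shares found on a coarse grid cannot persist in convergent connected-pool languages on a fine one. The sharp ceiling on $I^*$ is one third under alignment. Without synonyms, it is three eighths over all biases.

Our constants depend on $\varepsilon$ and the construction requires large $K$, so the results do not predict outcomes at $K=15$. We leave open whether synonyms can raise $H$ beyond the bounds of Theorem 3.

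## Appendix: Proofs

Bounded values of $K$ are absorbed in the $O(\cdot)$ terms, since $0\le H\le\log K$ and sending a single message is always an equilibrium. We therefore take $K$ large.

### A.1 Proof of Lemma 1

Suppose interval pools with sizes $\nu_j$ and means $\mu_j$ all induce $y$. The means are distinct, and each $2\mu_j$ is an integer. If $y=0$, then (1) forces $\mu_j=0$, so there is only one pool.

Let $y\ne0$. If there are two pools, (1) gives
$$\nu_1\nu_2(\mu_1-\mu_2)=c(\nu_2\mu_2-\nu_1\mu_1).$$
The left side is a nonzero rational, so $c$ and $\varepsilon$ are rational. Write $c=u/v$ with positive integers $u,v$.

By (1), $cy/\nu_j=\mu_j-y$, so the sizes are distinct. Substitute $y=v\nu_1\mu_1/(v\nu_1+u)$ and multiply by $2(v\nu_1+u)$. This shows that each $\nu_j$ divides the nonzero integer $2u\nu_1\mu_1$, whose absolute value is at most $uK^2$. By the classical divisor bound, such an integer has $K^{o(1)}$ divisors. Finally, $H\le I^*\log K\le H+\log\max_ik_i$. ∎

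### A.2 Proofs of Lemma 2 and Theorem 2(i)

The cells contained in $\sigma[T,2T]$ are consecutive. Number them $1,\dots,m$, moving away from zero. Put $(u_j,v_j)=(p_j,q_j)$ if $\sigma=1$, and $(u_j,v_j)=(q_j,p_j)$ otherwise.

Each of these cells has an inner neighbor, so (4) gives $u_j>-\frac12$. It also gives $u_{j+1}\ge v_j-1$. By (3),
$$v_j-u_j=2\sigma B+\frac{2ck_j|\bar z_j|}{n_j+ck_j}\ge2\sigma B+\frac{2cT}{n_j+c}\ge 2\sigma B+\frac{2\varepsilon T}{n_j}.$$
Since $\sum_{i\le j}n_i\le T$, Cauchy–Schwarz gives $\sum_{i\le j}1/n_i\ge j^2/T$. Hence $v_j\ge\frac12+(2\sigma B-1)j+2\varepsilon j^2$, and
$$n_j=u_j+v_j\ge(2\sigma B-1)j+2\varepsilon j^2.$$
Summing over $j\le m$ proves Lemma 2. ∎

For Theorem 2(i), we use the following consequence of the chain rule. If states are divided into groups with probabilities $\pi_g$, and group $g$ meets $N_g$ cells, then
$$H\le\sum_g\pi_g\log(1/\pi_g)+\sum_g\pi_g\log N_g.\tag{5}$$
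Take as groups the *blocks* $\{T<\sigma z\le2T\}$ for $T=L/2,L/4,\dots$ with $T\ge1$, together with one group of $O(1)$ central states. The block probabilities are bounded by a geometric sequence, so the first sum is $O(1)$.

A block meets at most two cells besides those counted in Lemma 2. For $\sigma=1$, the lemma gives $\frac{2\varepsilon}3m^3+Bm^2\le T+m^2$. Thus $m=O(T^{1/3})$ and $Bm^2=O(T)$, so $N_g=O(\sqrt{K/\bar B})$.

For $\sigma=-1$, it gives $\frac{2\varepsilon}3m^3\le T+(2B+1)m^2$. Thus $m=O(T^{1/3}+B)$, so $N_g=O(\bar B)$. Therefore
$$H\le\tfrac14\log(K/\bar B)+\tfrac12\log\bar B+O(1)=F(K,b)+O(1).\qquad∎$$

### A.3 Proofs of Theorem 2(ii) and Theorem 1

We first solve the equilibrium conditions with real boundaries, starting from a central pool $[-h,h]$ with action $0$. This pool ensures that unused messages offer no additional action. We then make the partition end exactly at $\pm L$, and finally round it to the grid.

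Note that $B^2\le K/\log K$. We will fix a large $M\ge1$ depending on $\varepsilon$, then a large $A\ge8$, and then take $K$ large. In this section, $C$ and $C_1$ denote constants that depend on $\varepsilon$ but not on $M$ or $A$. Put
$$\delta=\frac A{\sqrt{\log K}},\qquad W=\sqrt{K\bar B}\in[K^{2/3},K^{3/4}].$$

Take $h\in[\delta W,2\delta W]$. On the upper side let $\beta=B$, and on the lower side let $\beta\in[-B,-B+\frac1{32}]$. Measuring distances outward from zero, define $Y_0=0$, $T_0=r_0=h$, and
$$\ell_i=r_{i-1}+2\beta,\qquad Y_i=T_{i-1}+\ell_i,\qquad r_i=\sqrt{\ell_i^2+2cY_i},\qquad T_i=Y_i+r_i.\tag{6}$$
In this section, $n_i=\ell_i+r_i=T_i-T_{i-1}$. Direct calculation gives
$$Y_i=\frac{n_i}{n_i+c}\cdot\frac{T_{i-1}+T_i}2,\qquad \frac{Y_i+Y_{i+1}}2=T_i+\beta.\tag{7}$$
These are (1) and indifference at the boundary. Also,
$$Y_i-Y_{i-1}=2(r_{i-1}+\beta),\qquad r_i^2-r_{i-1}^2=2\beta(Y_i-Y_{i-1})+2cY_i.\tag{8}$$

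**Lemma 4.** *(a) For all $i$, $r_i\ge\max\{M\sqrt{Y_i},\,\delta\sqrt K/2\}$ and $\ell_{i+1}>0$.*

*(b) If $T_{i-1}\le L$, then $Y_i\le K$ and $n_i\le CW$.*

*(c) On the lower side, suppose $T_{i-1}\le L$. Then $n_i\le CY_i^{2/3}$ if $Y_i\ge\delta K$, and $n_i\le CK/\bar B$ if $Y_i\ge12\delta^2K$.*

*Proof.* (a) Since $\delta\sqrt K/2\ge4B$, the bound on $r_i$ implies $\ell_{i+1}>0$. The bound holds at $i=0$. Assume it holds before $i$, so that $Y_0<\dots<Y_i$.

If $Y_i\le\delta^2K/4$, summing (8) gives $r_i^2\ge h^2-2BY_i\ge\delta^2K^{4/3}/2$, which suffices.

Otherwise it is enough to show $r_i\ge M\sqrt{Y_i}$. If this fails, then $Y_i-Y_{i-1}=2(\ell_i-\beta)\le2M\sqrt{Y_i}+2B$. By (8) and the induction hypothesis,
$$0>r_i^2-M^2Y_i\ge2cY_i-(2B+M^2)(2M\sqrt{Y_i}+2B).$$
Here $B\le2\sqrt{Y_i}/A$, and $M^2\le\sqrt{Y_i}/A$ for large $K$. The right side is therefore positive when $A$ is large, a contradiction.

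For (b) and (c) it suffices to bound $r_i$, because $n_i\le2r_i$. Given $\rho>0$, let $j\le i$ be the last index with $r_j\le\rho$, or $j=0$ if there is none. For $j<k<i$ we have $Y_{k+1}-Y_k>r_k>\rho$, so $i-j\le1+(Y_i-Y_j)/\rho$. Summing (8) yields
$$r_i^2\le r_j^2+2cY_i+\left(2\beta+\frac{2cY_i}\rho\right)(Y_i-Y_j).\tag{9}$$

(b) If $Y_i\le K$, take $\rho=W\ge h$. Since $K^2/W\le W^2$, (9) gives $r_i\le CW$. If also $T_i\le L$, then $Y_{i+1}\le L+CW+2\beta\le K$. The claim follows by induction.

(c) Suppose $B<K^{1/3}$. The second bound is then (b), since $W=K/\bar B$. For the first, use (9) with $\rho=Y_i^{2/3}\ge h$ and $\beta\le1$.

Suppose $B\ge K^{1/3}$ and $Y_i\ge12\delta^2K$. Take $\rho=4cY_i/B$, so that the coefficient of $Y_i-Y_j$ in (9) is at most $-B/2$. If no index had $r_j\le\rho$, we would get
$$r_i^2\le4\delta^2KB+2cY_i-BY_i/2<0.$$
Hence $r_i^2\le\rho^2+2cY_i\le CY_i^2/B^2$, using $B^2\le Y_i$. Both bounds follow, since $Y_i/B\le\min\{Y_i^{2/3},K/B\}$ and $\delta\ge12\delta^2$. ∎

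**Lemma 5.** *The common value $h$ and the lower-side value $\beta$ can be chosen in their ranges so that, on each side, some boundary equals $L$.*

*Proof.* Since all $\ell_i>0$, every quantity in (6) is differentiable and nondecreasing in $h$ and in $\beta$.

*Upper side.* At $h=\delta W$, let $J$ be the last index with $T_J\le L$. By Lemma 4(b), $L-T_J\le CW$ and $J\ge K^{1/4}/C$.

Let primes denote derivatives in $h$. Since $\beta\ge0$,
$$r_ir_i'\ge\ell_ir_{i-1}'\ge r_{i-1}r_{i-1}'\ge\dots\ge h.$$
As long as $T_J\le L$, it follows that $T_J'\ge\sum_{i\le J}r_i'\ge J\delta/C$. Because $\delta^2J\to\infty$, $T_J$ reaches $L$ before $h$ reaches $2\delta W$. Fix this $h$.

*Lower side.* Let $u_i=\partial Y_i/\partial\beta\ge0$. Summing (8) gives $r_i^2=h^2+2\beta Y_i+2c\sum_{j\le i}Y_j$. Differentiate this identity and $Y_{i+1}-Y_i=2(r_i+\beta)$ to obtain
$$r_iu_{i+1}=\ell_{i+1}u_i+2T_i+2c\sum_{j=1}^iu_j.\tag{10}$$
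The widths satisfy a similar relation. For $i\ge1$,
$$r_in_{i+1}-\ell_{i+1}n_i=r_ir_{i+1}-\ell_i\ell_{i+1}\le c(Y_i+Y_{i+1})+\tfrac12(\ell_{i+1}-\ell_i)^2=2cT_i+E_i,\tag{11}$$
where, by Lemma 4(a),
$$E_i=2c\beta+\tfrac12\left(2\beta+\frac{2cY_i}{n_i}\right)^2\le o(K)+\frac{4c^2T_i}{M^2}.$$

For any fixed $\eta>0$ and large $K$, Lemma 4(b) and (c) give
$$r_in_{i+1}^2\le C_1T_i^2\qquad\text{whenever }\eta K/2\le T_i\le L,\tag{12}$$
with $C_1$ independent of $\eta$. Set $\kappa=1/(2c+C_1)$, define $\eta$ by $\kappa\log\frac1{4\eta}=96$, and put
$$\varphi(T)=\kappa\max\left\{0,\log\frac T{\eta K}\right\}.$$
The number $\varphi(L)$ depends only on $\varepsilon$. We may therefore take $M$ so large that $\varphi(T_i)E_i\le T_i$ throughout the range in (12).

We claim that $u_i\ge\varphi(T_i)n_i$ whenever $i\ge1$ and $T_i\le L$. This is trivial when $T_i\le\eta K$, which includes $i=1$. Assume it through $i$, and let $\eta K<T_{i+1}\le L$. Then $T_i\ge\eta K/2$, and
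$$\sum_{j=1}^iu_j\ge\int_h^{T_i}\varphi(T)\,dT\ge(\varphi(T_i)-\kappa)T_i.$$
By (10), (11) and (12),
$$r_iu_{i+1}\ge\varphi(T_i)r_in_{i+1}+(1-2c\kappa)T_i\ge\left(\varphi(T_i)+\frac{\kappa n_{i+1}}{T_i}\right)r_in_{i+1}\ge\varphi(T_{i+1})r_in_{i+1}.$$
This proves the claim.

At $\beta=-B$, let $J$ be the last index with $T_J\le L$. Then $T_J\ge K/4$. For large $M$, (6) and Lemma 4(a) give $r_{J+1}\le2\ell_{J+1}$. Thus
$$L-T_J<n_{J+1}\le3\ell_{J+1}\le3r_J\le3n_J.$$
Now raise $\beta$. While $T_J\le L$, the claim gives $\partial T_J/\partial\beta\ge u_J\ge96n_J$, and $n_J$ does not decrease. So $T_J$ reaches $L$ before $\beta$ has risen by $1/32$. ∎

*Rounding.* Admissible boundaries lie in $L+\mathbb Z$, which is symmetric about zero. Rounding each boundary separately could exhaust the tolerance in (4). We use error feedback, a standard device in signal quantization.

On each side set $\xi_{-1}=0$. Let $\hat T_i$ be a point of $L+\mathbb Z$ nearest to $T_i+\xi_{i-1}/2$, making the same choice of $\hat T_0$ on both sides. Put
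$$\xi_i=\hat T_i-T_i-\xi_{i-1}/2,\qquad e_i=\hat T_i-T_i=\xi_i+\xi_{i-1}/2.$$
Then $|\xi_i|\le\frac12$, and the last boundary stays at $L$.

Set $e_{-1}=-e_0$, which accounts for the opposite end of the central pool. The second difference $e_{i+1}-2e_i+e_{i-1}$ equals $\xi_1-\frac52\xi_0$ for $i=0$, and $\xi_{i+1}-\frac32\xi_i+\frac12\xi_{i-2}$ for $i\ge1$. Its absolute value is at most $7/4$.

Give each rounded pool its own message. The central action is $\hat Y_0=0$. By (1), a pool $[s,t]$ has action
$$\frac{s+t}2-\frac{c(s+t)}{2(t-s+c)}.$$
When $s$ and $t$ are within $3/4$ of $T_{i-1}$ and $T_i$, the partial derivatives of the second term are bounded in absolute value by $C(1/n_i+T_i/n_i^2)$. By Lemma 4(a), this is at most $C/M^2$. The new actions therefore satisfy
$$\left|\hat Y_i-Y_i-\frac{e_{i-1}+e_i}2\right|\le\frac C{M^2}.$$
On side $\sigma$, (7) now gives, for large $M$,
$$\left|\frac{\hat Y_i+\hat Y_{i+1}}2-\hat T_i-\sigma B\right|\le\frac1{32}+\frac7{16}+\frac C{M^2}<\frac12.$$

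The $\hat Y_i$ are strictly increasing, because $Y_{i+1}-Y_i\ge\delta\sqrt K/2$. States lie at least $\frac12$ from every boundary, so each state strictly prefers its own pool's action to that of any other pool. Unused messages duplicate the central action. We have thus built an equilibrium without synonyms.

*Entropy.* Every pool has $O(W)$ states. By Lemma 4(c), all but $O(\delta^2K+W)=O(K/\log K)$ of the negative states lie in pools of size $O(K/\bar B)$. Since $H$ is the average over states of $\log(K/\text{pool size})$,
$$H\ge\tfrac12\log(K/W)+\tfrac12\log\bar B-O(1)=F(K,b)-O(1).$$
This proves Theorem 2(ii). ∎

For Theorem 1, let $B=0$. By A.2, each block meets $O(T^{1/3})$ cells, so there are $O(K^{1/3})$ cells in total. Theorem 2(ii) supplies a CP-equilibrium without synonyms whose entropy matches this bound. Lemma 1 and (2) then give the limit of $\bar I_K(\varepsilon)$. ∎

### A.4 Proof of Lemma 3

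We return to the notation of (3) and (4), with all $k_i=1$. Set
$$\gamma=\min\left\{\frac1{2000},\frac1{24c}\right\},\qquad\theta=\frac\gamma{2c},\qquad\nu=\frac{2cR}B\le\gamma B.$$
Consider the cells with $1<i<N$ and $t_{i-1}\ge-R$. At most two other cells contain states of $[-R,L]$. For the cells considered, $y_i\ge-R$ and $p_i,q_i>-\frac12$. In particular, $|a_i|\le2n_i$.

*Wide cells.* If $n_i\ge\nu$, then (3) gives $a_i\ge B$, so $q_i\ge B/2$. The next cell considered then has $n_{i+1}\ge q_i-\frac32\ge\nu$, and hence $q_{i+1}\ge q_i+B-1$. Since $n_i>q_i-\frac12$, there are $O(\sqrt{K/B})$ cells from the first such cell onward.

The preceding cells form a *run* in which $1\le n_i<\nu$. It remains to show that the run contains $O(K^{4/5})$ states.

Within the run define
$$n_i^*=-\frac{cy_i}B,\qquad w_i=n_i-n_i^*=\frac{n_ia_i}{2B}.$$
By (3) and (4),
$$|w_i|\le\frac{n_i^2}B\le\gamma n_i,\qquad 0<n_i^*-n_{i+1}^*\le\frac{3c\nu}B\le\frac18.\tag{13}$$
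Cells $i,\dots,j$ contain $y_j-y_i+p_i+q_j$ states. This number is within $3\nu$ of $(B/c)(n_i^*-n_j^*)$.

*Case 1: $B\ge K^{3/4}$.* Here $\nu\le cK^{1/4}$ and $|w_i|\le\nu^2/B=o(1)$. By (13), consecutive sizes $n_i$ differ by less than one, so they are all equal. Thus $n_i^*$ varies by at most $2\nu^2/B$, and the run has $O(\nu^2)=O(\sqrt K)$ states.

*Case 2: $B<K^{3/4}$.* We show that the run has $O(B\log K)$ states, which suffices.

First, integrality forces a large deviation from $n^*_i$. The sum $n_i^*+n_{i+1}^*$ falls by at most $\frac14$ per step, and it falls by more than one within $O(B)$ states. Unless the run has ended by then, there is an $i$ in this initial stretch at which the sum is at least $\frac14$ from every integer. At this index, $|w_i+w_{i+1}|\ge\frac14$.

Condition (4) can be written as
$$|a_i+a_{i+1}-(n_{i+1}-n_i)|\le2.\tag{14}$$
Let $X=\max\{|w_i|,|w_{i+1}|\}$. Then $|n_{i+1}-n_i|\le2X+1$ and $|a_i+a_{i+1}|\le2X+3$. Consequently,
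$$\frac B2\le2B|w_i+w_{i+1}|=|n_i(a_i+a_{i+1})+(n_{i+1}-n_i)a_{i+1}|\le\gamma B(6X+5).$$
Hence $|w_j|\ge100$ for some $j\in\{i,i+1\}$.

Second, this deviation grows. By (13), $n_j\ge10\sqrt B\ge10K^{1/6}$. Over the next $6B\log K$ states of the run, $n_i^*$ changes by only $O(\log K)$. By (13) again, $n_i\ge n_j/2$ throughout that stretch.

Put $G_i=|a_i|+|w_i|$. By (13) and (14),
$$|(a_{i+1}-w_{i+1})+(a_i+w_i)|\le3.$$
Since $w_i$ has the sign of $a_i$ and $|w_i|\le|a_i|$, it follows that
$$|a_{i+1}|-|w_{i+1}|\ge G_i-3.$$
If $G_i\ge G_j\ge100$, then $|a_{i+1}|\ge G_i/2$, and so
$$|w_{i+1}|\ge\frac{n_{i+1}G_i}{4B}\ge\frac{n_jG_j}{8B}\ge\frac{|w_j|}4>3.$$
Therefore
$$G_{i+1}\ge G_i-3+2|w_{i+1}|\ge G_i\left(1+\frac{n_{i+1}}{4B}\right)\ge G_i\,e^{n_{i+1}/(5B)}.$$
By induction this holds throughout the stretch. If the run contained $5B\log K$ states beyond cell $j$, some $G_i$ would exceed $K$. But $G_i\le3\nu<K$ in the run. The run thus has $O(B\log K)$ states. ∎

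### A.5 Proof of Theorem 3

Let $B\ge K^{1/3}$. Apply (5) with the following groups:

- the blocks of A.2 restricted to $z<-R$, each of which meets $O(B)$ cells;
- the exceptional states of Lemma 3, which contribute $O(K^{-1/5}\log K)$;
- the remaining states, which meet $O(\sqrt{K/B})$ cells.

The entropy of this grouping is $O(1)$. Hence
$$\begin{aligned}H&\le\left(\frac12-\frac RK\right)\log B+\frac12\left(\frac12+\frac RK\right)\log\frac KB+O(1)\\&=\frac14\log(KB)-\frac R{2K}\log\frac{B^3}K+O(1).\end{aligned}\tag{15}$$

If $\theta B^2\ge L$, then $R=L$, and (15) reads $H\le\frac12\log(K/B)+O(1)$. This proves (ii). It also gives $H\le\frac14\log K+O(1)$ in that range.

For (i), write $H^\star=\frac38\log K-\frac18\log\log K$. If $B^2\le K/\log K$, Theorem 2(i) gives $H\le H^\star+O(1)$.

In the remaining range, $B^2=sK/\log K$ with $s>1$, and $R=\theta B^2$. Since $\log(B^3/K)\ge\frac13\log K$ for large $K$, (15) yields
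$$H\le H^\star+\tfrac18\log s-\tfrac{\theta}{6}s+O(1)\le H^\star+O(1).$$
Finally, Theorem 2(ii) at $b=(K\log K)^{-1/2}$ gives an equilibrium without synonyms with $H\ge H^\star-O(1)$. ∎
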